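\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}

\newcommand\tab[1][2em]{\hspace*{#1}}
\newcommand{\Pop}{\mathcal{N}}
\newcommand{\Cases}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{Short Running Times of Lexicase Selection With and Without Population Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lexicase Selection With and Without Diversity}
\institute{}
\maketitle

\begin{abstract}
Helmuth, Lengler and La~Cava proved that lexicase selection on $N$ individuals and $C$ training cases needs at most $4N/\eps+2kC$ evaluations in expectation, where $k$ is the $\eps$-Cluster Similarity of the population. We improve this to $2N/\eps+kC/2$ and show that both constants are optimal for the standard algorithm. We then give an algorithm that always returns the same parent, but in expected time $O(N\log(2/\eps)+\min\{kC,N\log k\}+C)$. In particular, for \emph{every} population, a generation of $N$ parents can be selected in expected time $O(NC+N^2\log\min\{N,C\})$, preprocessing included. The standard algorithm takes $\Theta(N^2C)$ in the worst case.
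\end{abstract}

\section{Introduction}

Lexicase selection~\cite{Spector12,HSM15} chooses a parent by filtering the population through the training cases in random order. It is widely used in genetic programming, but it can be expensive. With $N$ individuals and $C$ cases, one selection may take time $\Theta(NC)$, and a generation of $N$ selections may take time $\Theta(N^2C)$~\cite{LHSM19}.

Helmuth, Lengler and La~Cava~\cite{HLL22} showed that diverse populations avoid this worst case. They introduced the $\eps$-Cluster Similarity $k$ of a population and proved that the number $M$ of evaluations in one selection satisfies
\begin{equation}\label{eq:old}
E[M]\le \frac{4N}{\eps}+2kC .
\end{equation}
This is $O(N+C)$ for constant $\eps$ and $k$, but it grows linearly in $1/\eps$ and in $k$.

Other work has gained speed by changing which parents are selected. Fast lexicase selection~\cite{DBHS22} biases the order of the cases. Plexicase selection~\cite{DPS23} samples from an approximation of the selection probabilities, whose exact computation is NP-hard~\cite{Dolson23}. DALex~\cite{NDS24} replaces the filtering by a matrix product with random weights, and recovers lexicase selection in a limit. To our knowledge, \eqref{eq:old} is still the best guarantee for exact lexicase selection, and no exact method is known that takes amortized time close to $N+C$ per parent on all populations.

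This paper answers two questions. What is the best bound of the form~\eqref{eq:old}? And is diversity needed at all for lexicase selection to be fast?

\subsection{Our contributions}
\begin{enumerate}
\item We prove $E[M]\le 2N/\eps+kC/2$ (Theorem~\ref{thm:sharp}). Neither constant can be lowered, however much the other one is raised. Moreover, the order $N/\eps+kC$ is attained for all $3\le k\le N+1$ and $1/C<\eps\le1$ (Proposition~\ref{prop:lower}). So a better order of growth requires a different way of computing the parent.
\item We give such a way. For every order of the cases it returns the same parent as the standard algorithm, and its expected running time is
\[
O\big(N\log(2/\eps)+\min\{kC,\,N\log k\}+C\big)
\]
(Theorem~\ref{thm:fast}). This is never of larger order than~\eqref{eq:old}, and it is always $O(N\log(k/\eps)+C)$. The dependence on both diversity parameters thus drops from linear to logarithmic. The preprocessing, shared among the $N$ selections of a generation, costs $O(N+C)$ per parent.
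\item As a consequence, the diversity assumption can be removed at the price of one logarithmic factor. Every population admits exact lexicase selection in amortized expected time $O(N\log\min\{N,C\}+C)$ per parent (Corollary~\ref{cor:all}).
\end{enumerate}

\section{Preliminaries}

\subsection{Lexicase Selection}

Let $\Pop$ be a population of $N\ge2$ individuals, let $\Cases$ be a set of $C\ge2$ training cases, and let $L(n,c)$ be the loss of individual $n$ on case $c$. As in~\cite{HLL22}, we assume throughout that duplicates have been removed, so any two individuals have different losses on some case. We write $\log$ for the binary logarithm and $y^+:=\max\{y,0\}$.

For a non-empty $S\subseteq\Pop$, let $S_c$ be the set of those members of $S$ whose loss on $c$ is minimal within $S$. Lexicase selection draws a uniformly random order $c_0,\dots,c_{C-1}$ of the cases. This order defines the \emph{pools}
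\[
\Pop_0:=\Pop,\qquad \Pop_{t+1}:=(\Pop_t)_{c_t},\qquad\text{of sizes } X_t:=|\Pop_t| .
\]
The parent is the only member of $\Pop_C$. We call the passage from $\Pop_t$ to $\Pop_{t+1}$ \emph{step~$t$}. A \emph{plain} step does this by evaluating $L(n,c_t)$ for all $n\in\Pop_t$. The standard algorithm, LEX, performs plain steps until one individual is left. Its running time is proportional to the number of evaluations, $M:=\sum_{t:\,X_t\ge2}X_t$.

\subsection{$\eps$-Cluster Similarity}

The \emph{phenotypical distance} $d(m,n)$ counts the cases $c$ with $L(m,c)\ne L(n,c)$.

\begin{definition}[$\eps$-Cluster Similarity~\cite{HLL22}]
Let $0<\eps\le1$. A \emph{cluster} is a set of individuals whose pairwise distances are all less than $\eps C$. If $K$ is the size of a largest cluster, then the \emph{$\eps$-Cluster Similarity} of $\Pop$ is $k:=K+1$.
\end{definition}

For a member $n$ of a pool $S$, we define its \emph{weight} $w(n)$ as the number of cases $c$ with $n\notin S_c$. The members of a pool agree on all processed cases, so only unprocessed cases contribute to the weight. A case on which two members differ removes at least one of them. Hence
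\begin{equation}\label{eq:weights}
d(m,n)\le w(m)+w(n)\qquad\text{for all } m,n\in S .
\end{equation}

Part~(a) of the next lemma is the observation on which the proof of~\eqref{eq:old} rests. Part~(b) is a variant of the drift estimate in that proof.

\begin{lemma}\label{lem:decay}
\begin{enumerate}
\item[(a)] Condition on $c_0,\dots,c_{t-1}$, and let $m,n\in\Pop_t$ and $0\le u\le C-t$. Then $\Pr[m,n\in\Pop_{t+u}]\le e^{-u\,d(m,n)/C}$.
\item[(b)] For all $0\le t\le C$ we have $E[(X_t-K)^+]\le N(1-\eps/2)^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) While $m$ and $n$ are both in the pool, all cases on which they differ are unprocessed. So each step draws such a case with probability at least $d(m,n)/C$.

(b) Condition on the first $t$ cases and suppose $X_t>K$. By~\eqref{eq:weights}, the members of $\Pop_t$ of weight less than $\eps C/2$ form a cluster. Thus we can choose $X_t-K$ members of weight at least $\eps C/2$. Each of them survives step $t$ with probability at most $1-\eps/2$, and $(X_{t+1}-K)^+$ is at most the number of them that survive. So the conditional expectation of $(X_{t+1}-K)^+$ is at most $(1-\eps/2)(X_t-K)^+$. This also holds if $X_t\le K$, and the claim follows by induction.
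\end{proof}

\section{Theoretical Result I: The optimal bound for the standard algorithm}\label{sec:sharp}

The proof of~\eqref{eq:old} follows the size of the pool. We will also follow the size of its largest cluster. The difficulty is that a cluster which loses members may be replaced by another one of the same size. A matching argument identifies individuals for which this cannot happen.

\subsection{Preliminaries}

For a graph $\Gamma$ and a vertex set $S$, let $\alpha(S)$ be the size of a largest independent subset of $S$. The following lemma uses the alternating-path construction known from crown decompositions~\cite{CFJ04}.

\begin{lemma}\label{lem:crown}
Let $A\subseteq S$ be independent in $\Gamma$. Fix a maximum matching between $A$ and $S\setminus A$, and let $U$ be the set of unmatched vertices of $A$. Then
\[
\alpha(S)-\alpha(S')\ge|U\setminus S'|\qquad\text{for all } S'\subseteq S .
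\]
\end{lemma}
\begin{proof}
Consider the bipartite graph of all edges between $A$ and $S\setminus A$. Let $A_0\supseteq U$ be the set of vertices of $A$ that can be reached from $U$ by alternating paths, and let $H$ be the set of neighbors of $A_0$ in $S$. Since there is no augmenting path, every vertex of $H$ is matched, and its partner lies in $A_0$. Conversely, every vertex of $A_0\setminus U$ is reached through its partner, which lies in $H$. So the matching pairs up $H$ with $A_0\setminus U$.

Let $B\subseteq S'$ be independent with $|B|=\alpha(S')$. It contains at most one vertex of each pair, so
\[
|B\cap(A_0\cup H)|\le|A_0\setminus U|+|U\cap S'|=|A_0|-|U\setminus S'| .
\]
The set $(B\setminus H)\cup A_0$ is independent, and by this inequality it has at least $|B|+|U\setminus S'|$ elements.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{thm:sharp}
Let $0<\eps\le1$, let $\Pop$ have $\eps$-Cluster Similarity $k$, and let $h:=\max\{1,\eps C/2\}$. Then
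\begin{equation}\label{eq:sharp}
E[M]\le(C+1)\Big(\frac{N-k+1}{h+1}+\frac k2\Big)\le\frac{2N}{\eps}+\frac{kC}{2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Gamma$ be the graph on $\Pop$ that joins $m$ and $n$ if $d(m,n)\ge2h$. Put $a:=1/(h+1)$ and $b:=1/2-a\ge0$, and define the potential
\[
V(S):=a|S|+b\,\alpha(S)+\tfrac12 .
\]
We claim that for every pool $S$ with set $\Cases'$ of unprocessed cases,
\begin{equation}\label{eq:drift}
V(S)+\sum_{c\in\Cases'}\big(V(S)-V(S_c)\big)\ge|S| .
\end{equation}

The set $A:=\{n\in S\mid w(n)<h\}$ is independent by~\eqref{eq:weights}. Take a matching and a set $U$ as in Lemma~\ref{lem:crown}. The definition of the weights gives
\[
|S|+\sum_{c\in\Cases'}\big(|S|-|S_c|\big)=\sum_{n\in S}(1+w(n)).
\]
The lemma, applied to $S'=\emptyset$ and to each $S'=S_c$, gives
\[
\alpha(S)+\sum_{c\in\Cases'}\big(\alpha(S)-\alpha(S_c)\big)\ge\sum_{n\in U}(1+w(n)).
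\]
Since $a+b=1/2$, the left side of~\eqref{eq:drift} is at least
\[
\frac12+\sum_{n\in S\setminus U}\frac{1+w(n)}{1+h}+\sum_{n\in U}\frac{1+w(n)}{2}.
\]
A matched pair has total weight at least $2h$ by~\eqref{eq:weights}, so it contributes at least $2$. An unmatched individual outside $A$ has weight at least $h$ and contributes at least $1$. A member of $U$ contributes at least $1$ unless its weight is $0$, in which case it contributes $1/2$. As there are no duplicates, \eqref{eq:weights} shows that at most one individual has weight $0$, and the leading term $1/2$ makes up for it. This proves~\eqref{eq:drift}.

Next we show by induction on $R:=|\Cases'|$ that the expected number of further evaluations from the pool $S$ is at most $(R+1)V(S)$. If $|S|=1$ there are none, and this covers $R=0$. Otherwise, the next step costs $|S|$ and uses a uniform case from $\Cases'$. By induction and~\eqref{eq:drift}, the expectation is at most
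\[
|S|+\frac1R\sum_{c\in\Cases'}R\,V(S_c)
=|S|+R\,V(S)-\sum_{c\in\Cases'}\big(V(S)-V(S_c)\big)\le(R+1)V(S).
\]

Hence $E[M]\le(C+1)V(\Pop)$. If $\eps C\ge2$ then $\alpha(\Pop)=k-1$, and otherwise $b=0$. In both situations $V(\Pop)=a(N-k+1)+k/2$, which is the first inequality of~\eqref{eq:sharp}. The second follows from $(C+1)/(h+1)\le2/\eps$ and $k/2\le2(k-1)/\eps$.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] For all $3\le k\le N+1$ and $1/C<\eps\le1$, some population with $\eps$-Cluster Similarity $k$ has $E[M]\ge(N/\eps+kC)/12$.
\item[(b)] Let $3\le k\le N+1$, let $h\ge2$ be an integer, $C\ge hN$ and $\eps=2h/C$. For some population with binary losses and $\eps$-Cluster Similarity $k$, the first bound in~\eqref{eq:sharp} exceeds $E[M]$ by at most $\frac32(C+1)$.
\item[(c)] If $E[M]\le\beta_1N/\eps+\beta_2kC$ holds for all populations and all $0<\eps<1$, with constants $\beta_1,\beta_2$, then $\beta_1\ge2$ and $\beta_2\ge1/2$.
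\end{enumerate}
\end{proposition}
\begin{proof}
In both constructions the losses are non-negative, and one individual $n_0$ has loss $0$ everywhere. An individual with positive loss on $r\ge1$ cases is then evaluated up to and including the first of these cases. In expectation, these are $(C+1)/(r+1)$ evaluations.

(a) Let $r:=\lceil\eps C\rceil$, so that $r+1\le3\eps C$, and number the cases. For $1\le j\le k-2$, let $n_j$ have loss $j$ on case $1$. For $k-1\le j\le N-1$, let $n_j$ have loss $j$ on the cases $1,\dots,r$. All other losses are $0$. Then $n_0,\dots,n_{k-2}$ form a cluster and all other distances equal $r$, so the similarity is $k$. Using $k-2\ge k/3$ and $C\ge1/\eps$, we get
\[
E[M]\ge\frac{N-k+1}{3\eps}+\frac{kC}{6}\ge\frac1{12}\Big(\frac N\eps+kC\Big).
\]

(b) Besides $n_0$, take $k-3$ individuals with loss $1$ on one case each, and $N-k+2$ individuals with loss $1$ on $h$ cases each. Choose these sets of cases disjoint, and let all other losses be $0$. A set is a cluster exactly if it contains at most one individual of the last kind. So the similarity is $k$, and
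\begin{equation}\label{eq:lower}
E[M]\ge(C+1)\Big(\frac{N-k+2}{h+1}+\frac{k-3}{2}\Big).
\end{equation}

(c) We use~\eqref{eq:lower} with $C=2hN$, noting that $N/\eps=NC/(2h)$. For $k=3$ and $N\to\infty$ we obtain $\beta_1\ge2h/(h+1)$, for every $h\ge2$. For $N=k-1$ and $h\to\infty$ we obtain $\beta_2\ge(k-3)/(2k)$, for every $k\ge3$.
\end{proof}

\section{Theoretical Result II: Small running times for every population}\label{sec:fast}

LEX is slow when it keeps evaluating individuals that are almost identical. We avoid this by connecting similar individuals by trees and recording only how the losses change along the edges. After $t$ steps, the distances within the pool are rarely much larger than $(C/t)\log t$, so longer edges are no longer needed. An edge of length $d$ can therefore be dropped after roughly $(C/d)\log(C/d)$ steps. Until then, only roughly $\log(C/d)$ of the drawn cases distinguish its endpoints.

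Working with differences along a spanning tree in Hamming distance is an idea used by Bj\"orklund and Lingas~\cite{BL01} for Boolean matrix multiplication. Their running time depends on the total length of the tree. Ours does not, because long edges are dropped early.

\subsection{Preliminaries}

We use a word RAM that can draw uniform random integers in constant time. Each loss fits into $O(1)$ words and can be looked up, compared and hashed in constant time. We count all operations, not just evaluations. Let $Q:=N+C$.

By hashing, we can give the losses on each case labels from $\{1,\dots,N\}$ that preserve equality, in total expected time $O(NC)$. Given any list of $r$ cases, radix sort then computes in time $O(N(r+1))$ a \emph{name} in $\{1,\dots,N\}$ for each individual, such that two individuals have the same name exactly if they agree on all cases in the list.

We also need the following result of Gabow and Tarjan. It is their theorem on set union with a known union tree, in the case where that tree is a path.

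\begin{theorem}[\cite{GT85}]\label{thm:GT}
Start with the set $\{1,\dots,\ell\}$. Let $\mathrm{delete}(p)$ remove $p$, and let $\mathrm{next}(p)$ return the smallest remaining element that is at least $p$, if there is one. Any online sequence of $r$ such operations can be executed in total time $O(\ell+r)$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:fast}
There is an algorithm with a randomized preprocessing of expected time $O(N(N+C))$ that has the following properties.
\begin{enumerate}
\item[(a)] For every order of the cases and every outcome of the preprocessing, it returns the same parent as LEX, in time $O(M+C)$.
\item[(b)] Let the order be uniformly random and independent of the preprocessing. Let $0<\eps\le1$, and let $k$ be the $\eps$-Cluster Similarity of $\Pop$. Then the expected time for one selection is
\[
O\big(N\log(2/\eps)+\min\{kC,\,N\log k\}+C\big).
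\]
If $2(k-1)\le(N+C)^{1/8}$, then it is $O(N\log(2/\eps)+C)$.
\end{enumerate}
The expectation in (b) is over the order and the preprocessing. The hidden constants are absolute, and the algorithm knows neither $\eps$ nor $k$.
\end{theorem}

Every population has $k=2$ for $\eps=1/C$, and $k\le N+1$ for $\eps=1$. These two choices give a bound without any assumption on diversity.

\begin{corollary}\label{cor:all}
For every population, $N$ independent parents with exactly the distribution of lexicase selection can be computed in total expected time
\[
O\big(NC+N^2\log\min\{N,C\}\big).
\]
For $C\ge N\log N$, this is linear in the size of the loss matrix.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:fast}. Let $I:=\lfloor\log C\rfloor$. For $1\le i\le I$, \emph{phase~$i$} consists of the steps $t$ with $2^i\le t<\min\{2^{i+1},C\}$. With it we associate the distance
\[
\rho_i:=2iC/2^i .
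\]
Note that $\rho_1\ge\rho_2\ge\dots\ge\rho_I$ and $\sum_i\rho_i\le4C$. Finally, let $\gamma:=2^{19}$.

\subsection{Nested Forests}

The \emph{length} of an edge $e=\{m,n\}$ is $d(e):=d(m,n)$. We call forests $F_1\supseteq\dots\supseteq F_I$, each with vertex set $\Pop$, \emph{good} if for all $i$:
\begin{itemize}
\item[(G1)] any two individuals at distance at most $\rho_i$ lie in the same tree of $F_i$;
\item[(G2)] every edge of $F_i$ has length at most $\gamma\rho_i$.
\end{itemize}
One could take for $F_i$ the edges of length at most $\rho_i$ in a minimum spanning tree, but we cannot afford to compute all distances. Instead we sample cases, as in locality-sensitive hashing~\cite{IM98}, which has been used for approximate spanning trees before~\cite{HIM12}. Sorting by combinations of blocks is known from near-duplicate detection~\cite{MJS07}. We give a full proof because we need a running time without extra logarithmic factors.

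\begin{lemma}\label{lem:forests}
Given the labels, one can compute in time $O(NQ)$ nested forests that are good with probability at least $1-1/Q$.
\end{lemma}
\begin{proof}
Let $\eta:=2^{-14}$, $s:=\lceil\frac13\log Q\rceil$ and $\ell_i:=\lfloor\eta C/\rho_i\rfloor$. For each $i$, draw $2s$ independent \emph{blocks}, each a list of $\ell_i$ independent uniform cases. Call two individuals \emph{$i$-linked} if there are at least $s$ of these blocks on which they agree completely.

If $d(m,n)\le\rho_i$, then $m$ and $n$ differ on a given block with probability at most $\ell_i\rho_i/C\le\eta$. So they fail to be $i$-linked with probability at most
\[
\tbinom{2s}{s}\eta^s\le(4\eta)^s\le Q^{-4}.
\]
If $d(m,n)>\gamma\rho_i$, then $\eta C/\rho_i>\eta\gamma=32$, and hence $\ell_i\ge\eta C/(2\rho_i)$. So they agree on a given block with probability at most $e^{-\ell_i\gamma\rho_i/C}\le e^{-16}\le\eta$, and they are $i$-linked with probability at most $Q^{-4}$. There are at most $Q^3$ triples $(m,n,i)$, so with probability at least $1-1/Q$ none of these errors occurs.

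For each $i$, compute the names of all individuals on the $2s$ blocks. For each choice of $s$ blocks, radix sort the individuals by their names on these blocks, and connect each class of equal tuples by a star. Let $H_i$ be the union of the stars. Every edge of $H_i$ joins an $i$-linked pair, and every $i$-linked pair is connected in $H_i$. Start from the edgeless forest $F_{I+1}$. For $i=I,\dots,1$, extend $F_{i+1}$ to a spanning forest $F_i$ of $F_{i+1}\cup H_i$, by contracting the trees of $F_{i+1}$ and running a graph search. If no error occurred, then (G1) holds. So does (G2), since every edge of $F_i$ comes from some $H_j$ with $j\ge i$, and $\rho_j\le\rho_i$.

It remains to bound the time. We have
\[
\sum_{i=1}^{I}(\ell_i+1)\le2\sum_{i=1}^{I}2^i/i=O(C/\log C)=O(Q/\log Q),
\]
so the names cost $O(Ns\cdot Q/\log Q)=O(NQ)$. All other work takes time $O(I\cdot4^s\cdot Ns)=O(NQ^{2/3}\log^2Q)=O(NQ)$.
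\end{proof}

We store each forest as a sequence. The Euler tour of a tree with $r$ vertices is a walk with $2r-1$ entries that uses every edge twice. Let $W_i=(v_1,v_2,\dots)$ be the concatenation of the tours of all trees of $F_i$. It has fewer than $2N$ entries. With each position we store the last position of its tour. For each case $c$ we store the sorted list $D_i(c)$ of those positions $p$ for which $p$ and $p+1$ belong to the same tour and $L(v_p,c)\ne L(v_{p+1},c)$.

These data will only be used, and are only built, if $N>Q^{1/8}$. In that situation $I=O(N)$. To build them, we first list for each edge of $F_1$ the cases on which its endpoints differ, in total time $O(NC)$. One pass through $W_i$ then produces all lists $D_i(c)$ in time $O(Q+\sum_{e\in F_i}d(e))$. If the forests are good, the sum over $i$ is $O(IQ+N\gamma\sum_i\rho_i)=O(NQ)$. Otherwise it is $O(INC)$, but this has probability at most $1/Q$. So the expected time is $O(NQ)$.

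\subsection{Executing a Phase on a Forest}

For a step $t$ of phase $i$, let $Z_t$ be the number of trees of $F_i$ that meet $\Pop_t$, and let $B_t$ be the number of edges of $F_i$ whose endpoints differ on $c_t$. Both numbers are determined by the forests and the order of the cases, regardless of how the steps are executed.

\begin{lemma}\label{lem:phase}
Given the pool at the start of phase $i$, the pool at its end can be computed in time $O(N+\sum_t(Z_t+B_t))$, where $t$ runs over the steps of the phase.
\end{lemma}
\begin{proof}
Call a position $p$ of $W_i$ \emph{live} if $v_p$ is in the current pool. We keep the live positions in the data structure of Theorem~\ref{thm:GT}. Setting it up, and reading off the pool at the end, takes $O(N)$ operations.

Consider step $t$. Cut $W_i$ at the end of every tour and after every position in $D_i(c_t)$. The loss on $c_t$ is constant on each of the resulting segments. If a tree has $j$ edges whose endpoints differ on $c_t$, then its tour falls into $2j+1$ segments. Hence at most $Z_t+2B_t$ segments contain a live position.

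We visit exactly these segments, beginning with $p:=\mathrm{next}(1)$. The segment of $p$ ends at the last position of its tour or at the first entry of $D_i(c_t)$ that is at least $p$, whichever comes first. We find this end $q$ with a pointer that only moves forward in $D_i(c_t)$, a list of length $2B_t$. We record $p$, $q$ and $L(v_p,c_t)$, and continue with $p:=\mathrm{next}(q+1)$. This takes $O(Z_t+B_t)$ operations.

The smallest recorded loss is the minimal loss in the pool. In every segment with a larger recorded loss, we enumerate the live positions with $\mathrm{next}$ and delete them. This deletes exactly the occurrences of the individuals in $\Pop_t\setminus\Pop_{t+1}$, using $O(1)$ operations per visited segment and per deleted position. Fewer than $2N$ positions are deleted in the whole phase.
\end{proof}

The next lemma is the core of the argument. It holds for every population.

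\begin{lemma}\label{lem:sum}
Fix good forests and $1\le J\le I$. For a uniformly random order of the cases, the sum of $Z_t+B_t$ over all steps of the phases $1,\dots,J$ has expectation $O(NJ+C)$.
\end{lemma}
\begin{proof}
Let $t$ be a step of phase $i$. Choose one member of $\Pop_t$ from each tree of $F_i$ that meets $\Pop_t$. By (G1), their pairwise distances exceed $\rho_i$. So $\Pop_t$ contains at least $Z_t(Z_t-1)\ge(Z_t-1)^2$ ordered pairs at distance more than $\rho_i$. By Lemma~\ref{lem:decay}(a) and $t\ge2^i$,
\[
E[(Z_t-1)^2]\le N^2e^{-t\rho_i/C}\le N^2e^{-2i}.
\]
Jensen's inequality gives $E[Z_t]\le1+Ne^{-i}$. Phase $i$ has at most $2^i$ steps, so
\[
\sum\nolimits_tE[Z_t]\le C+N\sum\nolimits_{i\ge1}(2/e)^i\le C+3N .
\]

Now fix an edge of $F_1$, and let $j\le J$ be the largest index for which it lies in $F_j$. Within the phases $1,\dots,J$, it can contribute to $B_t$ only for $t<2^{j+1}$. By (G2) its length is at most $\gamma\rho_j$, and each $c_t$ is uniformly distributed on $\Cases$. Its expected total contribution is therefore at most
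\[
2^{j+1}\gamma\rho_j/C=4\gamma j\le4\gamma J .
\]
Since $F_1$ has fewer than $N$ edges, $\sum_tE[B_t]\le4\gamma NJ$.
\end{proof}

\subsection{Small Pools}

Lemmas~\ref{lem:phase} and~\ref{lem:sum} with $J=I$ already give expected time $O(N\log C+C)$. To profit from diversity, we treat small pools separately. In the preprocessing, we split $\Cases$ into at most $\lceil\sqrt C\rceil$ \emph{chunks} of at most $\lceil\sqrt C\rceil$ cases each, and compute the names of all individuals on every chunk. This takes time $O(NC)$.

\begin{lemma}\label{lem:small}
Condition on $c_0,\dots,c_{t-1}$, and suppose that $x:=X_t\le Q^{1/8}$. Then the selection can be finished in expected time $O(Q)$. For every order, the time is $O(M+C)$.
\end{lemma}
\begin{proof}
We stop as soon as one individual is left. First perform $\lceil C/x\rceil$ plain steps, at cost $O(C+x)$. Then mark every chunk on which the remaining individuals do not all have the same name, at cost $O(x\sqrt C)=O(Q)$. Finally, go on with plain steps, but skip all cases in unmarked chunks. A skipped case would remove nobody, so the result is correct. All plain steps are also performed by LEX, and $M\ge N$, so the time is $O(M+C)$.

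The number of marked chunks is at most the sum of $d(m,n)$ over all pairs that survive the first $\lceil C/x\rceil$ of these steps. By Lemma~\ref{lem:decay}(a), its expectation is at most $x^2\max_{y\ge0}ye^{-y/x}\le x^3$. Each marked chunk costs $O(x\sqrt C)$. So the last part takes expected time $O(C+x^4\sqrt C)=O(Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

The preprocessing consists of the labels, the names on the chunks and, if $N>Q^{1/8}$, the forests with their lists. We have seen that it takes expected time $O(NQ)$. A selection is carried out by Alg.~\ref{alg:fast}.

\begin{algorithm}[t]
\caption{{\bf Lexicase selection on forests}, for a given order $c_0,\dots,c_{C-1}$. The algorithm stops and returns the parent whenever it obtains a pool of size one.}\label{alg:fast}
\small
\begin{tabular}{l}
perform steps $0$ and $1$ as plain steps\\
\textbf{for} $i=1,\dots,I$:\\
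\tab \textbf{if} the pool has at most $Q^{1/8}$ members:\\
\tab\tab finish as in Lemma~\ref{lem:small} and \textbf{return} the parent\\
\tab execute phase $i$ in two ways, on separate copies of the pool:\\
\tab\tab by plain steps, and on the forest $F_i$ as in Lemma~\ref{lem:phase},\\
\tab\tab alternating between the two after every instruction\\
\tab continue with the pool of the execution that finishes first
\end{tabular}
\end{algorithm}

Both executions of a phase compute the same pool, whether or not the forests are good. Up to a constant factor, a phase costs as much as the cheaper of the two. Together with Lemma~\ref{lem:small}, this proves part~(a).

We turn to part~(b). By~(a), the time is always $O(NC)$. So the event that the forests are not good contributes $O(NC/Q)=O(C)$ to the expectation, and we may fix good forests. Drawing the order, the first two steps and the procedure of Lemma~\ref{lem:small} take expected time $O(Q)$. By Lemmas~\ref{lem:phase} and~\ref{lem:sum}, for every $1\le J\le I$,
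\begin{equation}\label{eq:early}
E[\text{time spent in the phases }1,\dots,J]=O(NJ+C).
\end{equation}

Choose $J:=\min\{I,\lceil2\log(2/\eps)\rceil\}$. Then~\eqref{eq:early} is $O(N\log(2/\eps)+C)$. If $J=I$, there are no further phases and we are done. Otherwise $2^J\ge4/\eps^2$. Recall that $K=k-1$, and let
\[
Y:=\sum_{t=2^J}^{C-1}(X_t-K)^+ .
\]
By Lemma~\ref{lem:decay}(b),
\[
E[Y]\le\frac{2N}{\eps}\Big(1-\frac\eps2\Big)^{2^J}\le\frac{2N}{\eps}\,e^{-2/\eps}\le N .
\]
The plain executions of all phases $i>J$ use at most $Y+KC$ evaluations in total. So the expected time of a selection is
\begin{equation}\label{eq:first}
O\big(N\log(2/\eps)+kC\big).
\end{equation}

For the remaining claims, suppose first that $2K\le Q^{1/8}$. A phase $i>J$ is only executed if $X_{2^i}>Q^{1/8}\ge2K$. Since $X_t$ is non-increasing, the number of evaluations in its plain execution is then at most
\[
2^iX_{2^i}\le2^{i+1}(X_{2^i}-K)\le4\sum_{t=2^{i-1}}^{2^i-1}(X_t-K)^+ .
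\]
The sum over all $i>J$ is at most $4Y$. Hence the expected time of a selection is $O(N\log(2/\eps)+C)$.

Suppose instead that $2K>Q^{1/8}$. Then $I\le\log Q\le8\log(2K)\le16\log k$, and~\eqref{eq:early} with $I$ in place of $J$ gives expected time $O(N\log k+C)$.

In both situations the expected time is $O(N\log(2/\eps)+N\log k+C)$. Combining this with~\eqref{eq:first} proves part~(b).\hfill\qed

\section{Discussion}

Theorem~\ref{thm:sharp} concerns the same algorithm and the same parameters as~\eqref{eq:old}. It therefore lowers every guarantee that was computed from~\eqref{eq:old} for the program synthesis populations in~\cite{HLL22} by a factor of at least two.

Theorem~\ref{thm:fast} changes the order of growth. For example, take $C=N$, $\eps=N^{-1/2}$ and $k=\lceil\sqrt N\rceil$. By Proposition~\ref{prop:lower}(a), LEX may need expected time $\Theta(N^{3/2})$ per parent, and for $k=N$ it may need $\Theta(N^2)$. Alg.~\ref{alg:fast} needs $O(N\log N)$ in both situations. This result has two limitations. First, the preprocessing reads the whole loss matrix. The removal of duplicates does so too, but the method is of no help if losses are computed only on demand, as in~\cite{DBHS22}. Second, the constant $\gamma$ is large and we have not run experiments, so we make no claim about speed at practical sizes. With an exact minimum spanning tree one can take $\gamma=1$, at the price of a slower preprocessing.

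Both theorems apply to static $\epsilon$-lexicase selection, which is lexicase selection on binarized losses~\cite{LHSM19}. The semi-dynamic and dynamic variants, which were left open in~\cite{HLL22}, keep all individuals within some tolerance of the best loss in the current pool. Suppose that this tolerance is always less than $\delta$, let $d(m,n)$ count the cases on which the losses differ by at least $\delta$, and define $k$ from this distance. If $w(n)$ counts the unprocessed cases that would remove $n$, then~\eqref{eq:weights} still holds. Indeed, such a case removes the worse of the two individuals, so it is unprocessed while both are in the pool. The proof of Lemma~\ref{lem:decay}(b) is then unchanged, and summing over $t$ gives $E[M]\le2N/\eps+(k-1)C$ for these variants.

\section{Conclusions}

We have determined the optimal constants in the diversity bound for the standard lexicase algorithm. We have also shown that its linear dependence on $1/\eps$ and $k$ can be avoided without changing any selected parent, and that every population then admits a running time within a logarithmic factor of $N+C$ per parent.

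Two questions remain. Can the logarithmic factor be removed, so that amortized time $O(N+C)$ suffices for all populations? And does Theorem~\ref{thm:fast} extend to semi-dynamic and dynamic $\epsilon$-lexicase selection, where individuals can stay in the pool together without having equal losses?

\end{document}
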